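\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conjecture}[thm]{Conjecture}
\newtheorem*{asm*}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\begin{document}

\title{Diminishing returns in the Engset formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Engset blocking probability, for $N\geq2$ sources
that each offer a fixed traffic $\alpha$, is convex in the number of
servers. We prove that it is convex if and only if $\alpha$ is at most
a critical value $\alpha_N$. This value exceeds $1/2$ for every $N$,
and $1-\alpha_N\sim\kappa^\star N^{-1/3}$ as $N\to\infty$, for a
positive constant $\kappa^\star$ defined through the normal
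distribution. Up to the critical value, servers can be allocated
greedily. Above it, there is a fleet size at which two identical pools
should not share equally. The proof uses a sharpened Tur\'an-type
inequality for hypergeometric polynomials.
\end{abstract}

\noindent{\small\emph{Keywords}: Engset formula, convexity, marginal
allocation, Tur\'an-type inequality}

\noindent{\small\emph{MSC2020}: 90B22, 60K25, 33C05}

\section{Introduction}

In Erlang's loss system, each added server removes less blocking than
the one before. This was proved by Messerli \cite{messerli} and
extended to a continuous number of servers by Jagers and van Doorn
\cite{jagers}. It is the reason that servers can be distributed among
several such systems one at a time \cite{fox}. Harel
\cite{harel90,harel11} establishes further convexity properties of
Erlang's formulas, and Shanthikumar and Yao \cite{sy} treat server
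allocation in other queues with prescribed rates. We study the
corresponding question for a finite population, which arises for
example in sizing vehicle pools \cite{ckw}.

Consider a loss system with $N$ \emph{sources}, $m$ \emph{servers},
and \emph{offered traffic} $\alpha$ per source. For $0\leq m<N$, the
\emph{Engset formula} for the blocking probability $P_m$ can be written
\begin{equation}\label{eq:engset}
P_m=f_m(P_m+\delta),\quad\text{where }\delta=\frac1\alpha-1
\text{ and }
f_m(y)=\frac{\binom{N-1}{m}}{\sum_{k=0}^m\binom{N-1}{m-k}y^k}.
\end{equation}
Azimzadeh and Carpenter \cite[Theorem 3]{ac} show that exactly one
probability solves this equation. We have $P_0=1$ and, as in
\cite{ac}, we put $P_N=0$.

The analysis in \cite{ac} concerns convexity of $f_m$ in its argument,
with $m$ fixed. However, the table in that paper shows that $P_m$ need
not be convex in $m$. For $N=20$ and $\alpha=1$, it lists
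\begin{equation}\label{eq:example}
P_{17}=0.2181,\qquad P_{18}=0.1708,\qquad P_{19}=0.1187,
\end{equation}
so the nineteenth server is worth more than the eighteenth. When does
the Engset formula have diminishing returns? We know of no earlier
treatment of this question. We show that the answer is given by a
single critical traffic (Section~\ref{sec:properties}), and we
determine its asymptotics (Section~\ref{sec:large}).

\begin{rem*}
The number $1/(P_m+\delta)$ is the request rate of an idle source, in
units of the service rate. Holding $\alpha$ fixed therefore means that
this rate varies with $m$. If the rate is instead held at $1/y$, the
blocking probability is $f_m(y)$, and
$f_0(y)-2f_1(y)+f_2(y)=-2y/N^2+O(N^{-3})$. At any fixed rate, convexity
thus fails for large $N$. The positive results below depend on the
implicit form of \eqref{eq:engset}.
\end{rem*}

\section{The value of one more server}\label{sec:properties}

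\begin{asm*}
$N\geq2$ is an integer and $\alpha$ is a positive real number.
\end{asm*}

The traffic gained by installing the $m$-th server is
\[
\sigma_m=N\alpha\,(P_{m-1}-P_m)\quad\text{for }1\leq m\leq N.
\]
The sequence $P_0,\ldots,P_N$ is \emph{convex} if
$\sigma_1\geq\cdots\geq\sigma_N$, and \emph{strictly convex} if all of
these inequalities are strict. Our first lemma says that diminishing
returns persist when the traffic is lowered. The second supplies a
traffic at which they always hold.

\begin{lem}\label{lem:propagation}
Let $1\leq m<N$ and $0<\bar\alpha\leq1$, with $\bar\alpha<1$ if
$m=N-1$. If $1>\sigma_m\geq\sigma_{m+1}$ at $\alpha=\bar\alpha$, then
$1>\sigma_m>\sigma_{m+1}$ for every $\alpha<\bar\alpha$.
\end{lem}

\begin{lem}\label{lem:half}
If $\alpha=1/2$, then $P_0,\ldots,P_N$ is strictly convex.
\end{lem}

Together they lead to our first main result:

\begin{thm}\label{thm:threshold}
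There is a number $\alpha_N$ with
\[
\frac12<\alpha_N\leq\frac N{N+1}
\]
such that $P_0,\ldots,P_N$ is convex if and only if
$\alpha\leq\alpha_N$. The sequence is strictly convex if
$\alpha<\alpha_N$. Moreover, $\alpha_2=2/3$.
\end{thm}

Letting $N\to\infty$ with $N\alpha$ fixed recovers the convexity of
Erlang's formula. The proofs are in Appendix~\ref{sec:proofs}.

\section{Large populations}\label{sec:large}

\subsection{Where convexity can fail}

If $\alpha\leq1$, increasing returns require the number of servers to
be close to the number of sources:

\begin{thm}\label{thm:far}
There is an absolute constant $C$ such that
$1>\sigma_m>\sigma_{m+1}$ whenever $\alpha\leq1$ and
$1\leq m\leq N-CN^{2/3}$.
\end{thm}

\subsection{The critical traffic}

Let
\[
h(t)=e^{-t^2/2}\Big/\int_t^\infty e^{-s^2/2}\,ds
\]
be the hazard rate of the standard normal distribution. It is an
increasing bijection from $\mathbb R$ to $(0,\infty)$. For
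$\xi>\kappa\geq0$, define
\[
\psi_\kappa(\xi)=\sqrt\xi\;g\bigl((\xi-\kappa)\sqrt\xi\,\bigr),
\quad\text{where }g(v)=v-h^{-1}(v).
\]
We will see that when $\alpha=1-\kappa N^{-1/3}$ and
$N-m\sim\xi N^{2/3}$, the mean number of idle servers is asymptotic to
$N^{1/3}\psi_\kappa(\xi)$. This range of $m$ decides the critical
traffic.

\begin{thm}\label{thm:asymptotic}
The constant
$\kappa^\star=\inf\{\kappa\geq0:\psi_\kappa\text{ is convex on }
(\kappa,\infty)\}$ is positive and finite, and
\[
\alpha_N=1-\bigl(\kappa^\star+o(1)\bigr)N^{-1/3}
\quad\text{as }N\to\infty.
\]
\end{thm}

The proof produces failures of convexity with $N-m$ of order
$N^{2/3}$, so the exponent in Theorem~\ref{thm:far} cannot be lowered.
A numerical evaluation, which is not certified and is not used below,
gives $\kappa^\star\approx0.185$. Both theorems are proved in
Appendix~\ref{sec:proofs}.

\section{Allocation of servers}

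Suppose that a fleet of servers is divided among separate pools, each
with its own population and offered traffic, so as to minimize the sum
of the lost traffics $N\alpha P_m$. \emph{Greedy allocation} starts
with empty pools and gives each successive server to a pool where it
gains the most traffic. Servers beyond the $N$-th gain nothing.

\begin{cor}\label{cor:greedy}
If every pool satisfies $\alpha\leq\alpha_N$, and in particular if
every pool has $\alpha\leq1/2$, greedy allocation is optimal for every
fleet size. If two identical pools have $\alpha>\alpha_N$, there is an
even fleet size for which the equal split is not optimal.
\end{cor}

Indeed, in the first case the gains in each pool are nonincreasing, so
greedy allocation collects the largest gains overall (this is the
argument of \cite{fox}). In the second case,
$P_{m-1}+P_{m+1}<2P_m$ for some $m$. For instance, by
\eqref{eq:example}, two pools with $N=20$ and $\alpha=1$ lose $6.83$
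erlangs with $18$ servers each, but only $6.74$ erlangs with $17$ and
$19$.

\section{A sharper Tur\'an-type inequality}\label{sec:turan}

Let $0\leq m\leq N$ and $c=N-m$. If idle sources make requests at rate
$1/y$, where $y>0$, the stationary number $K$ of idle servers has
distribution
\begin{equation}\label{eq:law}
\Pr(K=k)=\frac{\binom N{c+k}y^k}{\binom NcF(y)}
\quad\text{for }0\leq k\leq m,
\quad\text{where }F(y)={}_2F_1(1,-m;c+1;-y).
\end{equation}
Its mean $I$ and variance $V$ satisfy
\[
I=\frac{yF'}F\quad\text{and}\quad
I(I+1)-V=y^2\,\frac{2(F')^2-FF''}{F^2}.
\]
For these parameters, the Tur\'an-type inequality of
\cite[Theorem 7]{ac} reads $2(F')^2\geq FF''$, that is,
$V\leq I(I+1)$. Our proof of Lemma~\ref{lem:half} needs a lower bound
on the gap:

\begin{thm}\label{thm:turan}
If $N\geq3$, $1\leq m\leq N$, and $y>0$, then
\[
\frac1V-\frac1{I(I+1)}\geq\frac2{\min\{N,\,(I+1)(m-I)\}}.
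\]
Equality holds if $m=1$.
\end{thm}

\section{Future work}

Theorem~\ref{thm:threshold} places the largest traffic that gives
convexity for all populations between $1/2$ and $2/3$. We have not
determined it. The values $\alpha_2=2/3$ and $\alpha_3\approx0.70$,
together with Theorem~\ref{thm:asymptotic}, suggest the following:

\begin{conjecture}
$\alpha_N\geq2/3$ for every $N\geq2$.
\end{conjecture}

By Theorem~\ref{thm:asymptotic}, at most finitely many $N$ can be
exceptions.

\appendix

\section{Proofs of results}\label{sec:proofs}

We repeatedly use the following \emph{crossing principle}. If a $C^1$
function on an interval has a positive derivative at each of its
zeros, then it has at most one zero, and it is negative to the left and
positive to the right of that zero. (The zeros are isolated, and two
consecutive ones cannot both be upward crossings.)

\subsection{Moment identities}

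Fix $0\leq m\leq N$ and $y>0$. With $K$, $I$, $V$, and $c$ as in
Section~\ref{sec:turan}, define
\begin{align*}
Y&=m-I&&\text{(carried traffic)},&
S&=c+I=N-Y&&\text{(idle sources)},\\
E&=S/y&&\text{(total offered traffic)},&
L&=E-Y&&\text{(lost traffic)},
\end{align*}
and
\[
T=\Pr(K=0),\quad J=I+1,\quad H=E+S=N+L,\quad
q=\frac y{1+y}=\frac SH,\quad p=1-q=\frac EH.
\]
The probabilities \eqref{eq:law} satisfy
$(c+k+1)\Pr(K=k+1)=y(m-k)\Pr(K=k)$. Summing over $k$ gives $S-cT=yY$.
Summing with weight $k+1$ gives $IS+V=y(YJ-V)$. Hence
\begin{equation}\label{eq:moments}
L=\frac{cT}y\quad\text{and}\quad V=qYJ-pIS=q(Y-LI)=q(E-LJ).
\end{equation}
These are the finite-source forms of classical identities for Erlang's
system. In particular, $0\leq LJ\leq E$ and $S-V=q(S+LJ)>0$.

Let a dot denote $y\,d/dy$. Then $\dot I=\dot S=-\dot Y=V$ and
$\dot q=pq$. Differentiating $V=qYJ-pIS$, and then using
\eqref{eq:moments} and $pS=qE$, yields
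\begin{align}
\dot V&=pq(YJ+IS)+V\bigl(q(Y-J)-p(S+I)\bigr)\notag\\
&=pV+qEI-V(qL+I+q)=(p-q)V+qL(IJ-V).\label{eq:vdot}
\end{align}

We now return to the Engset formula. From
$(c+k)\binom N{c+k}=N\binom{N-1}{m-k}$ we get $L/E=cT/S=f_m(y)$, where
$f_N=0$. Thus $y+1-f_m(y)=N/E$. For $\alpha\leq1$, excluding the case
$m=N$ with $\alpha=1$, it follows that
\[
y_m=P_m+\delta\ \text{ is a positive solution of }\ E=N\alpha.
\]
Since $\dot E/E=V/S-1<0$, the function $E$ is strictly decreasing in
$y$. The solution is therefore unique and smooth in $\alpha$. Along it,
\begin{equation}\label{eq:ode}
E\frac{dY}{dE}=\frac{SV}{S-V}=R(L,J),\quad\text{where }
R(L,J)=\frac{(L+d)(E-LJ)}{L+d+LJ}\text{ and }d=N-E.
\end{equation}
A subscript $m$ indicates a value with $m$ servers at $y=y_m$. We have
\begin{equation}\label{eq:sigma}
\sigma_m=Y_m-Y_{m-1}=L_{m-1}-L_m=E(y_{m-1}-y_m)=1-(I_m-I_{m-1}).
\end{equation}
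At fixed $y$, the number $m-K$ of busy servers is a binomial variable
with parameters $N$ and $p$, conditioned to be at most $m$. So $Y$
increases strictly with $m$, up to $Np$, and $E$ decreases strictly
with $m$. Consequently $y_m<y_{m-1}$ and $\sigma_m>0$.

\subsection{Existence of the critical traffic}

\begin{proof}[Proof of Lemma~\ref{lem:propagation}]
We regard all quantities as functions of $E\in(0,N\bar\alpha]$, so that
$d\geq0$.

Suppose $\sigma_m=1$ at some $E$. Then $J_m=J_{m-1}$ and
$L_m<L_{m-1}$. In
\[
R(L,J)=\frac{E-LJ}{1+JL/(L+d)},
\]
the numerator is nonnegative at both points and strictly decreasing in
$L$, while the denominator is nondecreasing in $L$. By \eqref{eq:ode},
$d\sigma_m/dE>0$. The crossing principle gives $\sigma_m<1$ on the
whole interval.

Next, suppose $\sigma_m=\sigma_{m+1}$ at some $E$. By \eqref{eq:sigma},
the three points $(L_j,J_j)$ with $j=m-1,m,m+1$ are distinct and
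equally spaced on a line $J=a-bL$, where $b=1/\sigma_m-1>0$ and $a>0$.
On this line,
\[
R=-(L+d)+\frac{(L+d)(L+N)}{D(L)},\quad\text{where }D(L)=L+d+L(a-bL).
\]
The concave quadratic $D$ is positive at the three numbers $L_j\geq0$,
and $D(-d)\leq0\leq D(0)$. Its roots $\ell_1<\ell_2$ therefore satisfy
$-d\leq\ell_1<L_j<\ell_2$. By partial fractions, $R$ is an affine
function of $L$ plus
\[
\frac1{b(\ell_2-\ell_1)}\left(
\frac{(\ell_1+d)(\ell_1+N)}{L-\ell_1}
+\frac{(\ell_2+d)(\ell_2+N)}{\ell_2-L}\right).
\]
The first numerator is nonnegative and the second is positive, so $R$
is strictly convex on $(\ell_1,\ell_2)$. Hence
\[
E\frac d{dE}(\sigma_{m+1}-\sigma_m)
=R(L_{m+1},J_{m+1})-2R(L_m,J_m)+R(L_{m-1},J_{m-1})>0.
\]
The crossing principle, applied to $\sigma_{m+1}-\sigma_m$, completes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turan}]
Put
\begin{equation}\label{eq:Zw}
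Z=\frac1V-\frac1{IJ}\quad\text{and}\quad w=\frac V{IJ},
\quad\text{so that }ZV=1-w.
\end{equation}
If $m=1$, then $V=IY$ and $Y=1-I$. Thus $Z=2/(JY)$ and $JY<N$, which is
the claimed equality. Assume $m\geq2$.

By \eqref{eq:vdot} and $qLI=qY-V$,
\begin{align}
V\dot Z&=q-p-qLIJZ+(2I+1)w^2\notag\\
&=I(2w^2-w+1)-w(1-w)+q(2-JYZ).\label{eq:Zdot}
\end{align}
Let $r_1=my/(c+1)$ and $r_2=(m-1)y/(c+2)$. As $y\to0$, we have
$I\sim V\sim r_1$ and
$IJ-V=2I^2-\mathbb E[K(K-1)]\sim2r_1(r_1-r_2)$. Therefore
\[
Z\to\frac{2(N+1)}{m(c+2)}.
\]
This limit exceeds $2/m=\lim2/(JY)$ because $m\geq2$. It exceeds $2/N$
because $m(c+2)\leq(N+2)^2/4<N(N+1)$. By the crossing principle, it
remains to show that $Z-2/N$ and $Z-2/(JY)$ have positive derivatives
at their zeros.

Suppose $Z=2/N$. Since $Y<N$ and $qY\leq SY/N\leq N/4$, we have
$q(2-JYZ)=q(2-YZ)-IqYZ>-I/2$. So
\[
V\dot Z>I\left(2w^2-w+\tfrac12\right)-w(1-w).
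\]
If $I\geq2/3$, the right-hand side is at least
$\frac23\cdot\frac38-\frac14=0$. If $I<2/3$, then $N\geq3$ gives
$w(1-w)=w^2IJZ\leq\frac{10}9w^2I$, and the right-hand side is at least
$I(\frac89w^2-w+\frac12)>0$.

Suppose instead that $Z=2/(JY)$. Then
\[
V\cdot y\frac d{dy}\frac2{JY}=ZV\left(\frac VY-\frac VJ\right)
=(1-w)\left(\frac{(1-w)J}2-wI\right).
\]
Subtracting this from \eqref{eq:Zdot} leaves
\[
\frac{1+w}2\,(wJ+I-1)=\frac{1+w}{2I}\,\mathbb E[K(K-1)]>0.\qedhere
\]
\end{proof}

Before proving Lemma~\ref{lem:half}, we record the case of one server.
For any $\alpha>0$, equation \eqref{eq:engset} says that
$P_1(N-1+P_1+\delta)=N-1$. The left-hand side is increasing in
$P_1\geq0$. Evaluating it at $1-1/N$ shows that
\begin{equation}\label{eq:chord}
P_1-\left(1-\frac1N\right)\ \text{ has the sign of }\
\alpha-\frac N{N+1}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
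For $N=2$, the claim follows from \eqref{eq:chord}. Let $N\geq3$ and
$1\leq m<N$. Unadorned symbols refer to $m$ servers at $y=y_m$. The
subscripts $\pm$ refer to $m\pm1$ servers \emph{at this same $y$}. We
keep the notation \eqref{eq:Zw} and write $\sigma=\sigma_{m+1}$ and
$x=qL>0$. Since $\alpha=1/2$,
\[
N=2E,\quad S=E+L,\quad q-p=L/H>0,\quad y\leq2,\quad0<\sigma\leq L.
\]
We first compare the three systems at the same $y$, and then account
for the change in $y$ by a tangent line.

\emph{Step 1: neighboring systems.} Let $a_+=Y_+-Y$ and $a_-=Y-Y_-$.
Conditioning on whether all servers are busy gives
\begin{align*}
a_+&=T_+J,&V_+&=(1-T_+)(V+T_+J^2),\\
a_-&=TJ_-,&V&=(1-T)V_-+TIJ_-,
\end{align*}
where $J_-=I+a_-=I/(1-T)$. Eliminating $T_+$ and $T$,
\begin{equation}\label{eq:Vpm}
V_+=V+a_+\left(J-\frac VJ-a_+\right),\qquad
V_-=V-a_-\left(I-\frac VI+a_-\right).
\end{equation}
By \eqref{eq:law} and \eqref{eq:moments}, $T=LS/(Ec)$ and
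$T_+=L/(m+1+L)=L/(E+J)$. Using also $Ec-LS=YS-EI$, we obtain
\begin{equation}\label{eq:apm}
\frac x{a_+}=\frac{qE}J+q=x+\frac VJ+q,\qquad
\chi:=\frac x{a_-}=\frac{qY}I-p=x+wJ-p.
\end{equation}
The first identity shows that $a_+<1$. It holds for any $y$ and any
number of servers below $N$, so $a_-<1$ as well. Thus $I_-<I$, and
Theorem~\ref{thm:turan} gives $V_-\leq I_-J_-\leq IJ_-$ (trivially so
if $m=1$). As $V$ is a convex combination of $V_-$ and $IJ_-$, we
conclude that $V_-\leq V$.

The two quantities in \eqref{eq:apm} differ by $1-w$. Hence
\begin{equation}\label{eq:G}
G:=a_--a_+=\frac{a_+a_-(1-w)}x=\frac{a_+ZV}\chi>0.
\end{equation}
By \eqref{eq:Vpm}, $V_+-V_-=(1-w)(a_+I+a_-J)+G(a_++a_--1)$. The first
term equals $G(Ix/a_-+Jx/a_+)$, so \eqref{eq:apm} gives
\begin{equation}\label{eq:Gamma}
V_+-V_-=G\Gamma,\quad\text{where }\Gamma=q(Y+E+J)-pI+a_++a_--1.
\end{equation}

\emph{Step 2: tangent lines.} For any number of servers, $S$ is a
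convex function of $q$. Indeed, $dS/dq=V/(pq)$, and by \eqref{eq:vdot}
and Theorem~\ref{thm:turan},
\[
y\frac d{dy}\frac V{pq}=\frac{L(IJ-V)}p\geq0.
\]
Moving from $y$ to $y\pm\sigma/E$ changes $q$ by
$\pm pq\sigma H/(S(H\pm\sigma))$. With $m+1$ servers, the mean number
of idle sources is $S-a_+$ at $y$ and $S-\sigma$ at
$y_{m+1}=y-\sigma/E$. The tangent line inequality therefore yields
\begin{equation}\label{eq:known}
\frac{Sa_+}\sigma\geq S-\frac{HV_+}{H-\sigma}.
\end{equation}
We want $\sigma_m>\sigma$, that is, $y_{m-1}>y+\sigma/E$. Since offered
traffic decreases in $y$, this holds if the mean number of idle sources
with $m-1$ servers at $y+\sigma/E$ exceeds $S+\sigma$. By the tangent
line inequality again, it suffices that
\[
\frac{Sa_-}\sigma>S-\frac{HV_-}{H+\sigma}.
\]
Subtract \eqref{eq:known}, use \eqref{eq:Gamma}, and multiply by
$(H-\sigma)/H$. It then suffices that
\begin{equation}\label{eq:goal}
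GB>\frac{2\sigma V_-}{H+\sigma},\quad\text{where }
B=\frac S\sigma-q-\Gamma.
\end{equation}

\emph{Step 3: a lower bound on $B$.} We have $V_+\leq qY_+\leq pqN$ and
$H-\sigma\geq N$, so $V_+/(H-\sigma)\leq pq$. Inequality
\eqref{eq:known} now gives first $\sigma\leq a_+/q$ and then
\[
\frac S\sigma\geq\frac{S-V_+}{a_+}-\frac{\sigma V_+}{a_+(H-\sigma)}
\geq\frac{S-V_+}{a_+}-p.
\]
From $S-V=qS+xJ$ and \eqref{eq:apm}, we get
$(S-V)/a_+=S+SV/(LJ)+qS/L+qJ$. Also $qS-pE=S-E=L$, whence
$qS-pLJ=L+pV/q$. Together with \eqref{eq:Vpm}, these identities give
\[
\frac{S-V_+}{a_+}=S+a_++1+\frac{SV}{LJ}+\frac VJ+\frac{pV}x.
\]
On the other hand, $S-q(Y+E)=q(S-Y)=2x$, so
\[
S-q-\Gamma=2x-\frac{LJ}H-a_+-a_-.
\]
Since $LJ\leq E$, we have $LJ/H\leq p$ and $S/(LJ)\geq1+1/J$. Combining
the last three displays and substituting $x=\chi-wJ+p$ yields
\begin{align}
B&\geq2x-2p+1-a_-+V+\frac{2V}J+\frac{pV}x\notag\\
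&=2\chi+(1-a_-)+\frac{pV}x-w(1-I)(2+I).\label{eq:B}
\end{align}
By \eqref{eq:G}, $\sigma\leq a_+/q$, and $V_-\leq V$, inequality
\eqref{eq:goal} follows from $B>2\chi/(ZS)$. By
Theorem~\ref{thm:turan}, it is thus enough to prove
\begin{equation}\label{eq:final}
B>\frac\chi S\min\{N,JY\}.
\end{equation}

\emph{Step 4: conclusion.} If $I\geq1$, then \eqref{eq:B} gives
$B>2\chi>\chi N/S$, as required.

Let $I<1$. Since $Y=S-2L$, inequality \eqref{eq:B} gives
\[
B-\frac{\chi JY}S\geq(1-I)(x-p-w)+\frac{2LJ\chi}S+(1-a_-)+\frac{pV}x.
\]
We bound the last three terms in turn.
\begin{itemize}
\item From $L=cT/y$, $y\leq2$, and $cJ\geq S$, we get
$2LJ/S\geq T\geq a_-/J\geq(1-I)a_-$. Hence $2LJ\chi/S\geq(1-I)x$.
\item By \eqref{eq:apm}, $0<1-a_-=a_-(wJ-p)/x$. Also $a_-\geq1-I$,
because $J_-\geq1$. Hence $1-a_-\geq(1-I)(wJ-p)/x$.
\item Since $K$ is integer valued, $V\geq I(1-I)$.
\end{itemize}
It follows that
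\[
B-\frac{\chi JY}S\geq(1-I)\left(2x+\frac\beta x-p-w\right),
\quad\text{where }\beta=wJ-p(1-I).
\]
Let $\mu=\max\{p,w\}\leq1$. Since $wJ=V/I\geq1-I$ and $wJ\geq\mu$, we
have $\beta\geq qwJ>\mu/2$. Therefore
$2x+\beta/x\geq2\sqrt{2\beta}>2\sqrt\mu\geq p+w$, which proves
\eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
A convex sequence with $P_0=1$ and $P_N=0$ has $P_1\leq1-1/N$. By
\eqref{eq:chord}, convexity therefore forces $\alpha\leq N/(N+1)$, and
for $N=2$ the two conditions are equivalent.

Each $P_m$ is continuous in $\alpha\in(0,1)$. By Lemma~\ref{lem:half},
there is then a largest traffic $\alpha_N$ giving a convex sequence,
and $\alpha_N>1/2$. At this traffic,
$\sigma_N\leq\cdots\leq\sigma_1=Y_1<1$. Lemma~\ref{lem:propagation}
gives strict convexity for all $\alpha<\alpha_N$.
\end{proof}

\subsection{Asymptotics}

By \eqref{eq:sigma}, we need the first and second differences of $I_m$,
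which are much smaller than $I_m$ itself. We obtain them by making the
number of servers complex, as is done for Erlang's formula in
\cite{jagerman}.

\begin{lem}\label{lem:limits}
Consider a sequence of pairs $(N,m)$ with $1\leq m<N$ and
$N\to\infty$, and let $c_0=N-m$.
\begin{enumerate}
\item[(i)] If $\alpha=1-\kappa N^{-1/3}$ and
$c_0N^{-2/3}\to\xi_0>\kappa\geq0$, then
$N^{-1/3}I_m\to\psi_\kappa(\xi_0)$,
\[
N^{1/3}(1-\sigma_m)\to-\psi_\kappa'(\xi_0),\quad\text{and}\quad
N(\sigma_m-\sigma_{m+1})\to\psi_\kappa''(\xi_0).
\]
\item[(ii)] If $\alpha=1$ and $c_0N^{-2/3}\to\infty$, then
$1-\sigma_m\sim N/c_0^2$ and $\sigma_m-\sigma_{m+1}\sim2N/c_0^3$.
\end{enumerate}
\end{lem}

\begin{proof}
For $N-c$ servers with $c\geq1$, the beta integral gives
$F(y)=c\int_0^1e^{\Theta(t)}dt$, where
\[
\Theta(t)=(c-1)\log(1-t)+(N-c)\log(1+yt).
\]
The mean number of idle servers is therefore
\[
\mathcal I(c,y)=(N-c)\,y\int_0^1\frac{t\,e^{\Theta(t)}}{1+yt}\,dt
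\bigg/\int_0^1e^{\Theta(t)}\,dt.
\]
Both integrals are holomorphic for $\operatorname{Re}c>1$ and
$\operatorname{Re}y>0$. With $E=N\alpha$, we study the equation
\begin{equation}\label{eq:complex}
\mathcal I(c,y)-I=0,\quad\text{where }y=(c+I)/E,
\end{equation}
in the complex unknown $I$. If $c\leq N$ is an integer, a real solution
with $y>0$ equals $I_{N-c}$, by the uniqueness of $y_{N-c}$.

Put $d=N-E$ and
\[
A=c-1-(N-c)y=\frac{c(c-d)-(N-c)I}E-1,\qquad M=|(N-c)y^2|.
\]
We have $\log(1-t)\leq-t-t^2/2$, and $|\log(1+z)-z|\leq|z|^2/2$ when
$\operatorname{Re}z\geq0$. Hence
\begin{align}
\Theta(t)&=-At-\tfrac12(c-1)t^2+O(|c|t^3+Mt^2)
&&\text{for }0\leq t\leq\tfrac12,\label{eq:local}\\
\operatorname{Re}\Theta(t)&\leq-(\operatorname{Re}A)\,t
-\tfrac12(\operatorname{Re}c-1-M)\,t^2
&&\text{for }0\leq t<1.\label{eq:dominate}
\end{align}
Note also that $|1+yt|\geq1$.

\emph{Case (i).} Substitute $c=N^{2/3}\xi$, $I=N^{1/3}u$, and
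$t=N^{-1/3}s$, with $(\xi,u)$ in a small complex neighborhood of
$(\xi_0,\psi_\kappa(\xi_0))$. Uniformly on this neighborhood,
\[
y\sim\xi N^{-1/3},\qquad N^{-1/3}A\to\xi(\xi-\kappa)-u,\qquad
M=O(N^{1/3}).
\]
Let $\theta=(\xi(\xi-\kappa)-u)/\sqrt\xi$. By \eqref{eq:local},
$\Theta\to-\theta\sqrt\xi\,s-\xi s^2/2$ uniformly for bounded $s$. By
\eqref{eq:dominate}, $\operatorname{Re}\Theta\leq O(s)-\xi_0s^2/4$ on
the whole range of integration. The density on $(0,\infty)$
proportional to $e^{-\theta r-r^2/2}$ has mean $h(\theta)-\theta$.
Dominated convergence therefore gives, uniformly in $(\xi,u)$,
\[
N^{-1/3}(\mathcal I-I)\to\sqrt\xi\,\bigl(h(\theta)-\theta\bigr)-u
=\sqrt\xi\,h(\theta)-\xi(\xi-\kappa).
\]
Here $h$ is continued analytically, and the neighborhood is small
enough that the limiting denominator does not vanish. The limit has a
zero at $u=u_\infty(\xi):=\psi_\kappa(\xi)$. This zero is simple for
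$\xi$ near $\xi_0$, since the derivative in $u$ is $-h'(\theta)$.

\emph{Case (ii).} Passing to a subsequence, we may assume that
$c_0/N\to\gamma\in[0,1]$. Substitute $c=c_0\xi$, $I=Nu/c_0$, and
$t=Ns/c_0^2$, with $|\xi-1|\leq1/10$ and $|u|\leq3$. Since
$N^2/c_0^3\to0$, we have uniformly
\[
y\sim c/N\quad\text{and}\quad NA/c_0^2\to\xi^2.
\]
Moreover, $|c|+|N-c|\leq1.2N$, so $|c|\,|N-c|\leq0.36N^2$, and
$M\leq c_0/2$ for large $N$. By \eqref{eq:local}, $\Theta\to-\xi^2s$
uniformly for bounded $s$. By \eqref{eq:dominate},
$\operatorname{Re}\Theta\leq-s/2$ for large $N$. Thus, uniformly in
$(\xi,u)$,
\[
\frac{c_0}N(\mathcal I-I)\to\frac1\xi-\gamma-u.
\]
The limit has a simple zero at $u=u_\infty(\xi):=1/\xi-\gamma$.

\emph{Conclusion.} Restrict $\xi$ to a small disc about $\xi_0$ in case
(i), and about $1$ in case (ii). By Rouch\'e's theorem, for large $N$
equation \eqref{eq:complex} has exactly one solution $u_N(\xi)$ near
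$u_\infty(\xi)$. This solution is simple, hence holomorphic in $\xi$,
and $u_N\to u_\infty$ uniformly. By uniqueness and conjugation, it is
real for real $\xi$, so it gives $I_{N-c}$ at integers $c$. By Cauchy's
estimates, $u_N'$ and $u_N''$ converge uniformly on a smaller disc.
Finally,
\[
1-\sigma_m=I_m-I_{m-1}\quad\text{and}\quad
\sigma_m-\sigma_{m+1}=I_{m+1}-2I_m+I_{m-1}.
\]
Adding a server lowers $\xi$ by $N^{-2/3}$ in case (i) and by $1/c_0$
in case (ii). The mean value theorem for first and second differences
gives the stated limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:far}]
If no constant worked at $\alpha=1$, there would be a sequence of
counterexamples with $(N-m)N^{-2/3}\to\infty$, and hence with
$N\to\infty$. This contradicts Lemma~\ref{lem:limits}(ii). We may take
$C\geq2$, so that $m<N-1$. Lemma~\ref{lem:propagation} then extends the
claim to all $\alpha\leq1$.
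\end{proof}

The next result is the limiting form of Lemma~\ref{lem:propagation}.

\begin{lem}\label{lem:profile}
We have $0<\kappa^\star<\infty$. If $\kappa>\kappa^\star$, then
$\psi_\kappa'<0<\psi_\kappa''$ on $(\kappa,\infty)$.
\end{lem}

\begin{proof}
The hazard rate satisfies $h'(t)=h(t)(h(t)-t)>0$, and $1-h'(t)$ is the
variance of a standard normal variable conditioned to exceed $t$. Hence
\[
0<vg(v)<1\quad\text{and}\quad g'(v)=1-\frac1{vg(v)}.
\]
In particular, $0<\psi_\kappa(\xi)<1/(\xi-\kappa)$. Since
$h(t)\sim e^{-t^2/2}/\sqrt{2\pi}$ as $t\to-\infty$, we also have
$g(v)\sim\sqrt{2\log(1/v)}$ as $v\to0$.

The positive function $\psi_0$ thus tends to zero at both ends of
$(0,\infty)$. So there are $\xi_1<\xi_2<\xi_3$ with
$\psi_0(\xi_2)>\max\{\psi_0(\xi_1),\psi_0(\xi_3)\}$. This inequality
persists for small $\kappa$, and so $\kappa^\star>0$. If
$\kappa\geq C$, Theorem~\ref{thm:far} and Lemma~\ref{lem:limits}(i)
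give $\psi_\kappa''\geq0$ on $(\kappa,\infty)$. So
$\kappa^\star\leq C$.

The formula for $g'$ gives
\[
\frac{\partial\psi_\kappa}{\partial\kappa}
=-\xi+\frac1{\psi_\kappa}+\frac\kappa{(\xi-\kappa)\psi_\kappa}.
\]
Differentiate twice in $\xi$ at a point where $\kappa>0$ and
$\psi_\kappa''(\xi)=0$. The second term contributes
$2(\psi_\kappa')^2/\psi_\kappa^3\geq0$. The third contributes a
positive amount, since its logarithm has second derivative
$(\xi-\kappa)^{-2}+(\psi_\kappa'/\psi_\kappa)^2>0$. The crossing
principle therefore applies to $\kappa\mapsto\psi_\kappa''(\xi)$ on
$(0,\xi)$.

Given $\xi>\kappa>\kappa^\star$, choose
$\kappa_0\in[\kappa^\star,\kappa)$ with $\psi_{\kappa_0}$ convex. Then
$\psi_{\kappa_0}''(\xi)\geq0$, and hence $\psi_\kappa''(\xi)>0$. As
$\psi_\kappa$ is strictly convex and tends to zero at infinity, its
derivative is negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asymptotic}]
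Let $\alpha=1-\kappa N^{-1/3}$. If $0<\kappa<\kappa^\star$, then
$\psi_\kappa''(\xi)<0$ for some $\xi>\kappa$. By
Lemma~\ref{lem:limits}(i), convexity fails at
$m=N-\lfloor\xi N^{2/3}\rfloor$ for all large $N$. Hence
$\alpha_N<1-\kappa N^{-1/3}$ for all large $N$.

Now let $\kappa>\kappa^\star$, and choose
$\kappa^\star<\kappa_1<\kappa_2<\kappa$. We show that, for all large
$N$, we have $\sigma_m>\sigma_{m+1}$ for every $1\leq m<N$. There are
three ranges of $c=N-m$.

If $c\geq CN^{2/3}$, this is Theorem~\ref{thm:far}.

Suppose $\kappa_2N^{2/3}\leq c\leq CN^{2/3}$, and consider the larger
traffic $1-\kappa_1N^{-1/3}$. At that traffic,
$1>\sigma_m>\sigma_{m+1}$ throughout the range for all large $N$.
Otherwise, a sequence of exceptions with $cN^{-2/3}$ convergent would
contradict Lemmas~\ref{lem:limits}(i) and \ref{lem:profile}.
Lemma~\ref{lem:propagation} transfers the inequality to $\alpha$.

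Finally, suppose $1\leq c\leq\kappa_2N^{2/3}$. All estimates below are
uniform in $c$. Let $W$ be binomial with parameters $N-1$ and
$1-\alpha$. Its mean is asymptotic to $\kappa N^{2/3}$, so the Chernoff
bound gives $\Pr(W\leq c)\leq e^{-\eta N^{2/3}}$ for some $\eta>0$ and
all large $N$. For $j<N$, the function $1/f_j$ is a polynomial of
degree less than $N$ with positive coefficients. Therefore
\[
f_j(\delta)\left(1+\frac{P_j}\delta\right)^{-N}\leq P_j\leq
f_j(\delta)=\frac{\Pr(W=N-1-j)}{\Pr(W\geq N-1-j)}.
\]
For $j=m-1,m,m+1$, it follows that $NP_j/\delta\to0$ and
\[
P_j=(1+o(1))\Pr(W=N-1-j),
\]
where both sides vanish if $j=N$. Put $r=m\delta/c$, so that
$r\geq\kappa/\kappa_2-o(1)$. Then
\[
\frac{P_{m-1}+P_{m+1}}{P_m}
=(1+o(1))\left(\frac{m\delta}c+\frac{c-1}{(m+1)\delta}\right)
=(1+o(1))\left(r+\frac1r-\frac N{m(m+1)\delta}\right).
\]
The last fraction tends to zero and $\kappa/\kappa_2>1$, so the
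right-hand side exceeds $2$ for large $N$.

Thus $\alpha_N\geq1-\kappa N^{-1/3}$ for all large $N$. Letting
$\kappa$ tend to $\kappa^\star$ from each side proves the theorem.
\end{proof}

\end{document}
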